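# Splitting bias and the number of recursions in interval censored recursive forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Interval censored recursive forests (ICRF) are refitted several times so that each forest can correct the splitting bias of the one before. We determine how many recursions this takes in a sparse model where some covariates affect survival and others affect only the monitoring times. For quasi-honest forests with generalized Wilcoxon splits, $K$ recursions give squared error at most $(C/\log n)^K$ plus a polynomially small term. For fixed $K$, the worst-case error is $(\log n)^{-K+o(1)}$. Order $\log n/\log\log n$ recursions are necessary and sufficient for a polynomial rate. The lower bounds hold even though the monitoring times are independent of the failure time. In the same model, refitting the survival curve within each node gives a polynomial rate in one pass.

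## 1 Introduction

When a failure time is known only to lie in an interval, a survival tree needs a working survival curve to distribute each subject over that interval before it can compare two daughter nodes. The curve may be the marginal estimate from the whole sample. It may instead be the marginal estimate within the node, as is implicit in log-rank splitting (Ishwaran et al., 2008). A third choice is the covariate-specific estimate from a previous forest. Zhu and Kosorok (2012) introduced this recursion for right-censored data. Cho, Jewell and Kosorok (2022) developed it for interval censoring as ICRF, arguing that marginal curves can bias the splits even under independent censoring.

The existing theory does not say what a recursion achieves. Cho et al. show that their splitting statistics are consistent when the working curve is. They also prove uniform consistency of the forest in fixed dimension. That result assumes random-split trees, which eventually cut every variable whatever the criterion, so it does not distinguish the first forest from later ones.

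The closest analysis of splitting bias is that of Cui et al. (2022). They study one-pass forests for right-censored data, trace the bias to dependence between failure and censoring within a node, and correct it using the censoring distribution. For uncensored responses, greedy trees attain polynomial rates when good splits are always available (Chi et al., 2022; Mazumder and Wang, 2023). They can fail through absent marginal signal (Tan et al., 2024) or extreme cuts (Cattaneo et al., 2022). None of these causes of failure is present below. We know of no earlier bound on the number of recursions needed to remove splitting bias.

We show that the recursion has a splitting bias of its own. The error of the previous forest enters the splitting statistic with a weight that depends on how a subject is monitored. Covariates that govern only the monitoring therefore look prognostic, and they use up the depth of the tree. Each recursion reduces the resulting squared error bound by a factor of order $\log n$, and this factor is sharp up to $\log\log n$.

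Section 2 gives the model, and Section 3 describes the algorithm and the source of the bias. The results are stated in Section 4 and discussed in Section 5. All proofs are in the Supplementary Materials that follow.

## 2 Data setup and model

The covariate $X$ is uniform on $[0,1]^p$, where $p$ may grow with $n$. Given $X=x$, the failure time $T\in(0,1]$ has distribution function $F_x$ and density $f_x$. The monitoring times $U\in[0,1]^M$ have conditional law $\Gamma_x$ and are independent of $T$ given $X$. They may coincide, so the number of visits may vary. They divide $(0,1]$ into cells $I=(l,r]$.

We observe $n$ independent pairs $(X_i,I_i)$, where $I_i$ is the cell containing $T_i$. The case $M=1$ is current status data.

For a distribution function $G$, write $G(I)$ for the mass of $I$ and $G(t\mid I)=G(I\cap[0,t])/G(I)$. The cell containing $t$ is $I(t)$, and $E_x$ denotes expectation under $\Gamma_x$. A box as a subscript denotes an average, as in $F_A=|A|^{-1}\int_AF_x\,dx$.

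## 3 Interval censored recursive forests

### 3.1 Overview of the algorithm

We study the quasi-honest ICRF. The initial estimate $\hat F^{(0)}$ is a nonparametric maximum likelihood estimator (NPMLE) from the whole sample. Recursion $k=1,\dots,K$ has three steps.

1. Assign subject $i$ the distribution $Q_i=\hat F^{(k-1)}_{X_i}(\cdot\mid I_i)$. If $I_i$ has estimated mass zero, use any distribution on $I_i$.
2. Grow $B$ trees, each on its own subsample. At a node, every coordinate offers one candidate cut, at a random fraction of the corresponding side. Select a cut as in Section 3.2.
3. Compute an NPMLE $\hat F_A$ from the subsample in each terminal node $A$. Set $\hat F^{(k)}_x=B^{-1}\sum_b\hat F_{A_{k,b}(x)}$, where $A_{k,b}(x)$ is the terminal node of tree $b$ containing $x$.

Our loss is
$$\mathcal E_K=\int_{[0,1]^p}\|\hat F^{(K)}_x-F_x\|_\infty^2\,dx .$$

This differs from the default ICRF in three ways. All coordinates are candidates, so that a sparse signal is never missed merely because it was not offered. Balance and node size are measured by volume rather than by counts. Finally, we omit smoothing in time and out-of-bag selection of the recursion; Theorem 2 allows both to be applied to the output.

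### 3.2 Splitting rules

For independent $T\sim G$ and $T'\sim G'$, let
$$\omega(G,G')=\Pr(T<T')+\tfrac12\Pr(T=T')-\tfrac12 .$$
Suppose the candidate cut along coordinate $j$ divides $A$ into a lower part $A_-$ and an upper part $A_+$. Let $\hat H_{A_\pm}$ be the averages of the $Q_i$ over the subsample in these parts. The centered generalized Wilcoxon rank sum statistic of Cho et al. is
$$\hat\Delta_j(A)=\omega(\hat H_{A_-},\hat H_{A_+}).$$
The tree selects a cut maximizing $|\hat\Delta_j(A)|$, with ties broken arbitrarily.

For comparison, the *node-marginal rule* uses the same statistic with $Q_i=\hat F_A(\cdot\mid I_i)$, recomputed at each node $A$. It involves no recursion.

### 3.3 The source of the bias

At recursion $k$, let $G_x=B^{-1}\sum_bF_{A_{k-1,b}(x)}$, with density $g_x$. This is the previous forest with each NPMLE replaced by its target. We set $A_{0,b}(x)=[0,1]^p$. Under the node-marginal rule, take $G_x=F_A$ instead.

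The mean of $G_x(t\mid I)$ for a new subject at $x$ is
$$H_x(t)=E_x\sum_IF_x(I)G_x(t\mid I)=F_x(t)+e_x(t),$$
where
$$e_x(t)=E_x\big[F_x(I(t))\{G_x(t\mid I(t))-F_x(t\mid I(t))\}\big].\tag{1}$$
These distributions are continuous, and $H_A$ is a mixture of $H_{A_-}$ and $H_{A_+}$. The population statistic is therefore
$$\Delta_j(A):=\omega(H_{A_-},H_{A_+})=\int(F_{A_-}-F_{A_+})\,dH_A+\int(e_{A_-}-e_{A_+})\,dH_A.\tag{2}$$

The first term is the signal and the second is the splitting bias. The function $e_x$ depends on $\Gamma_x$, so it can vary with covariates unrelated to $T$. An error of size $\varepsilon$ can give each of $\log n$ such covariates a false signal of size about $\varepsilon/\sqrt{\log n}$. This is enough to occupy the rest of a tree once the true signal falls below that level.

## 4 Convergence rates of ICRF

**Assumption 1 (Sparse monotone signal).** $F_x$ depends only on the coordinates in a set $\mathcal P$ of fixed size $s\ge1$, called prognostic. For a constant $L>1$,
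$$L^{-1}\le f_x\le L,\qquad\|f_x-f_{x'}\|_\infty\le L\max_{j\in\mathcal P}|x_j-x_j'|.$$
If $x'$ is obtained by increasing one prognostic coordinate of $x$ by $h$, then $F_x\ge F_{x'}$ and $\int_0^1(F_x-F_{x'})\,dt\ge h/L$. Coordinates may be reflected to arrange this direction.

**Assumption 2 (Monitoring).** $\Gamma_x$ depends only on the coordinates outside $\mathcal P$. Under each $\Gamma_x$, every interval $J\subset[0,1]$ contains a monitoring time with probability at least $|J|/L$.

**Assumption 3 (Regular trees and terminal node size).** Cut fractions lie in $[\alpha,1-\alpha]$ for a fixed $\alpha\in(0,1/2]$, and subsamples contain at least $n/2$ distinct subjects. Both are drawn in advance, independently of the data, with one fraction for each tree, node position and coordinate. A node is split exactly when its volume exceeds $n^{\beta-1}$, where $1/2<\beta<1$. Also, $p,B,K\le n$.

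Terminal nodes thus contain of order $n^\beta$ subjects, as in the consistency theorem of Cho et al. The last assumption prevents the bias in (2) from canceling the signal of a prognostic coordinate.

**Assumption 4 (Ordered densities or short intervals).** One of the following holds.

(a) $\mathcal P=\{1\}$, and $(f_{x'}-f_x)/f_{x''}$ is nondecreasing in $t$ for all $x,x',x''$ with $x_1<x_1'$.

(b) All cuts are at midpoints, and $E_x\sum_I|I|^2\le(160L^{15})^{-1}$ for all $x$.

Case (a) permits random cuts and heavy censoring, including current status data. Case (b) permits any $s$. Define
$$\sigma=\begin{cases}\min(\beta-\frac12,\ \beta/3),&M=1,\\ \min(\beta-\frac12,\ \beta/18),&M>1,\end{cases}\qquad\gamma_0=\min\Big(\frac{1-\beta}s,\ \sigma\Big).$$
The exponent $\sigma$ controls sampling error. The exponent $(1-\beta)/s$ is the resolution of a tree that is told $\mathcal P$. For example, $\gamma_0=1/4$ when $M=s=1$ and $\beta=3/4$.

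Fix $\gamma\in(0,\gamma_0)$. Each theorem below holds with probability at least $1-1/n$ for $n\ge n_0$. The constants $c,C,n_0$ depend only on the fixed parameters, and not on $p$, $B$ or $K$ unless stated.

**Theorem 1 (Gain from each recursion).** *Under Assumptions 1–4,*
$$\mathcal E_K\le\Big(\frac C{\log n}\Big)^K+Cn^{-2\gamma}.$$

For the lower bounds, take any two monitoring laws $\Gamma_0,\Gamma_1$ that satisfy the coverage condition of Assumption 2 and have
$$\kappa_0<\kappa_1,\qquad\text{where }\kappa_i=E_{\Gamma_i}\sum_I|I|^3 .$$
With $z=(x_2,\dots,x_{q+1})$, consider the model
$$f_x(t)=1+ax_1(2t-1),\qquad\Gamma_x=\{1-\pi(z)\}\Gamma_0+\pi(z)\Gamma_1.\tag{3}$$
Here $a>0$ is a small constant depending only on $\kappa_0,\kappa_1$. For large enough $L$, this model satisfies Assumptions 1, 2 and 4(a), and $T$ is independent of $U$.

For a current status example, take monitoring densities $1$ and $\frac12+6(u-\frac12)^2$. Then $\kappa_0=1/2$ and $\kappa_1=3/5$.

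**Theorem 2 (Persistence of the splitting bias).** *Suppose Assumption 3 holds. There is $q\asymp(\log n)^2$ such that the following is true in model (3), with $p>q$ and*
$$\operatorname{logit}\pi(z)=q^{-1/2}\sum_j(z_j-\tfrac12).$$
*Let $\varepsilon_K=(c/\log n)^K$. If $\varepsilon_K\ge n^{-\gamma}$, no tree in the first $K$ recursions cuts $x_1$ below $\varepsilon_K$. Consequently,*
$$\sup_x\|\hat F_x^{(K)}-F_x\|_\infty\ge\frac{a\varepsilon_K}8,\qquad\mathcal E_K\ge\frac{a^2\varepsilon_K^3}{192}.$$
*These bounds remain valid if one selects among the $K$ forests using the data and smooths the terminal node curves of the selected forest in any way.*

**Corollary 1 (The number of recursions).** *Let $s=1$, let $L$ be sufficiently large, and let $C(\log n)^2\le p\le n$. Under Assumption 3, let $K_n$ be the least $K$ such that $\Pr(\mathcal E_K\le n^{-2\gamma})\ge1/2$ in every model satisfying Assumptions 1, 2 and 4(a). Then*
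$$\Big(\frac{2\gamma}3-o(1)\Big)\frac{\log n}{\log\log n}\le K_n\le\big(2\gamma+o(1)\big)\frac{\log n}{\log\log n}.$$

The next theorem shows that the power of $\log n$ in Theorem 1 is exact, and that a loss remains in fixed dimension. Its condition on $\kappa_1$ holds, for example, when $\Gamma_0$ and $\Gamma_1$ consist of 23 and 22 independent uniform visits.

**Theorem 3 (A fixed number of recursions).** *Suppose Assumption 3 holds with midpoint cuts, $\kappa_1\le1/100$, and $K$ is fixed. In each case below, there is a choice of $\pi$ in model (3), with $q=p-1$, for which the bound holds. Constants may depend on $K$, and in (ii) on $p$.*

*(i) For a suitable $p\asymp\log n$,*
$$\mathcal E_K\ge c\,(\log n\,\log\log n)^{-K}.$$

*(ii) If $p\ge2$ is fixed and $\gamma_K:=(1-\beta)\{1-(1-1/p)^K\}<\sigma$, then*
$$\mathcal E_K\ge c\,n^{-2\gamma_K}.$$

In (i), Theorem 1 also applies, so $\mathcal E_K=(\log n)^{-K+o(1)}$. In (ii), $\gamma_K<\gamma_0$ and $\gamma_K\le(1-\beta)K/p$. The exponent thus deteriorates with $p$, although only one covariate affects survival.

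These slow rates are caused by the working curve, as the following comparison shows.

**Theorem 4 (One pass with node-marginal curves).** *Under Assumptions 1–3, the forest $\hat F$ grown with the node-marginal rule satisfies*
$$\sup_x\|\hat F_x-F_x\|_\infty\le Cn^{-\gamma}.$$

The centering property behind Theorem 4 is familiar from rank tests in which visit schedules differ between groups (Fay and Shih, 2012).

## 5 Discussion

The recursion does remove its splitting bias, but the number of passes must grow with the sample size. Out-of-bag selection among a bounded number of forests cannot substitute for this. Because $\log n/\log\log n$ grows slowly and our constants are not optimized, the results do not show that ten recursions are too few at practical sample sizes.

The two kinds of marginal working curve behave very differently. Under Assumption 2, the node-marginal curve may be wrong for each subject, but its errors average to zero on both sides of every non-prognostic cut. Neither the whole-sample curve nor a curve inherited from a previous forest need have this property.

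We assumed independent covariates, and monitoring that does not depend on the prognostic ones. This strengthens the lower bounds but limits the upper bounds. If a covariate affects both survival and monitoring, the node-marginal rule faces the bias studied by Cui et al. (2022), and Theorem 4 does not apply. We have not settled whether Assumption 4 can be removed, the constant in Corollary 1, or the behavior of the exploitative terminal node rule.

## Supplementary Materials

Throughout, $w_j(A)$ is the length of side $j$ of $A$, and $w(A)=\max_{j\in\mathcal P}w_j(A)$. Every tree has depth at most
$$D=\Big\lceil\frac{(1-\beta)\log n}{\log\{1/(1-\alpha)\}}\Big\rceil .$$
The densities of $G_x$ lie in $[L^{-1},L]$, and those of $H_x$ lie in $[L^{-3},L^3]$. For any two distributions with densities $g,g'$ in $[L^{-1},L]$,
$$|G(t\mid I)-G'(t\mid I)|\le2L\|g-g'\|_\infty.\tag{4}$$

### S1 Sampling error

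The same data are used at every recursion. We handle this by a bound that is uniform over possible trees, in the manner of Wager and Walther (2015).

**Lemma 1.** *Suppose Assumptions 1–3 hold. Fix $\sigma'\in(0,\sigma)$ and put $\nu=n^{-\sigma'}$. For large $n$, with probability at least $1-1/n$,*
$$\|\hat F_A-F_A\|_\infty\le\nu,\qquad|\hat\Delta_j(A)-\Delta_j(A)|\le\nu$$
*for all nodes and candidate cuts of all trees, under either splitting rule.*

*Proof.* Condition on the cut fractions and subsamples. A node is then determined by at most $D$ choices of a coordinate and a side. A tree is determined by at most $n^{1-\beta}/\alpha$ choices of a coordinate. Over all $k$ and $b$, there are at most $\exp(C\log^2n)$ possible nodes and $\exp(Cn^{1-\beta}\log n)$ possible trees.

By Chernoff's inequality, we may assume every possible node contains $m\ge cn^\beta$ subsample points. Given which subjects fall in a node $A$, their data are independent and identically distributed. Since $A$ is a box, Assumptions 1 and 2 make $T\sim F_A$ independent of $U$ there.

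*Step 1: the NPMLE for $M=1$.* At a monitoring time $U_i$, the NPMLE equals $\max_{u\le U_i}\min_{v\ge U_i}$ of the mean failure indicator among subjects monitored in $[u,v]$ (Groeneboom and Wellner, 1992).

Put $h=m^{-1/3}\log^2m$. By the Chernoff and Hoeffding inequalities, the following hold except with probability $\exp(-c\log^6m)$. Each interval of a grid of mesh $h$ contains at least $mh/(2L)$ monitoring times. Also, every mean over an interval containing that many times is within $h$ of its expectation given the monitoring times.

For $t\le1-4h$, choose $U_i\in[t,t+2h]$ and $v=t+4h$. This gives $\hat F_A(t)\le F_A(t+4h)+h$. For larger $t$, we have $\hat F_A(t)\le1\le F_A(t)+4Lh$. The lower bound is symmetric, so $\|\hat F_A-F_A\|_\infty\le Ch$.

*Step 2: the NPMLE for general $M$.* Put $N=\lceil m^{1/6}\rceil$. Choose $G'$ with $N$ equal atoms such that $\|G'-\hat F_A\|_\infty\le1/N$. Let $\psi(I)=G'(I)+2/N$, so that $\psi(I)\ge\hat F_A(I)$. Differentiating the log-likelihood at $\hat F_A$ toward $F_A$ gives
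$$\frac1m\sum_i\frac{F_A(I_i)}{\psi(I_i)}\le\frac1m\sum_i\frac{F_A(I_i)}{\hat F_A(I_i)}\le1 .$$

As $G'$ varies, the functions $F_A(I)/\psi(I)$ are bounded by $N$ and have at most $(4m+1)^N$ restrictions to any $2m$ intervals. By symmetrization and Hoeffding's inequality, all their sample means are within $1/N$ of their expectations, except with probability
$$4(4m+1)^Ne^{-m/(8N^4)}\le e^{-cm^{1/3}}.$$
Thus $E\sum_IF_A(I)^2/\psi(I)\le1+1/N$, where the expectation is over new monitoring times. Since $\sum_I\psi(I)\le1+2(M+1)/N$,
$$E\sum_I\frac{\{F_A(I)-\psi(I)\}^2}{\psi(I)}\le\frac{2M+3}N .$$
The Cauchy–Schwarz inequality now gives $E\max_{i\le M}|\hat F_A(U_i)-F_A(U_i)|^2\le C/N$ for these new times.

If $|\hat F_A-F_A|$ equals $\delta$ somewhere, monotonicity and $f_x\le L$ make it at least $\delta/2$ on an interval of length $\delta/(2L)$. By Assumption 2, $\delta^3\le C/N$. Hence $\|\hat F_A-F_A\|_\infty\le Cm^{-1/18}$.

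A union bound over possible nodes bounds all NPMLE errors by $\nu_1$. Here $\nu_1=Cn^{-\beta/3}\log^2n$ if $M=1$, and $\nu_1=Cn^{-\beta/18}$ otherwise.

*Step 3: replacing the working curve by $G_x$.* The two curves differ by at most $\nu_1$, so
$$\|Q_i-G_{X_i}(\cdot\mid I_i)\|_\infty\le\min(1,\ 4L\nu_1/|I_i|).$$
This also holds when $I_i$ has estimated mass zero. The right side is a fixed function of $I_i$, with conditional mean at most $4L^2(M+1)\nu_1$. By Hoeffding's inequality, its average is at most $C\nu_1$ in every possible node, except with probability $o(1/n)$.

*Step 4: uniformity over the previous forest.* Write $G_x(t\mid I)=u/v$, where
$$u=\frac{G_x(I\cap[0,t])}{L|I|}\in[0,1],\qquad v=\frac{G_x(I)}{L|I|}\in[L^{-2},1].$$
Both are averages of single-tree quantities $u_b,v_b$ with the same ranges. In the expansion $u/v=\sum_{\ell\ge0}u(1-v)^\ell$, term $\ell$ is therefore an average of products $u_{b_0}\prod_{i=1}^\ell(1-v_{b_i})$. Each product is bounded by $(1-L^{-2})^\ell$.

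Apply Hoeffding's inequality to all possible nodes, all $(\ell+1)$-tuples of possible trees, and all $t$ on a grid of mesh $1/n$. Except with probability $n^{-2(\ell+1)}$, each node average of such a product differs from its expectation by at most
$$C(1-L^{-2})^\ell\sqrt{(\ell+1)\,n^{1-2\beta}\log n}.$$
Sum over $\ell$, and extend to all $t$ using monotonicity and the density bound on $H_A$. Under the node-marginal rule, each possible node has only one working target, so Hoeffding's inequality applies directly.

In both cases,
$$\|\hat H_{A_\pm}-H_{A_\pm}\|_\infty\le C\nu_1+Cn^{1/2-\beta}\sqrt{\log n}=o(\nu).$$
Finally, $\omega$ is 1-Lipschitz in each argument in the supremum norm. ∎

From now on we work on this event with $\sigma'>\gamma$. For Theorem 3(ii), we also take $\sigma'>\gamma_K$. The remaining arguments are deterministic.

### S2 Proofs of Theorems 1 and 4

**Lemma 2.** *Suppose that Assumption 4 holds or that the node-marginal rule is used. Let $A$ be a node with $w(A)\ge n^{-\gamma}$.*

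*(i) If $A$ is not terminal, then $\max_{j\in\mathcal P}\Delta_j(A)\ge cw(A)$.*

*(ii) If $A$ is cut along $j\in\mathcal P$, then $w_j(A)\ge cw(A)$.*

*(iii) If $A$ is terminal, at least $c\log n$ of its ancestors are cut along coordinates outside $\mathcal P$.*

*Proof.* For $j\in\mathcal P$, couple uniform points $x\in A_-$ and $x'\in A_+$ so that they agree outside coordinate $j$. Then $\Gamma_x=\Gamma_{x'}$, and $h=x_j'-x_j$ has mean $w_j(A)/2$.

*Assumption 4(a) or the node-marginal rule.* We first show that $G_{x'}(t\mid I)\le G_x(t\mid I)$ for all $t$ and $I$. Under the node-marginal rule the two sides are equal.

Under 4(a), each previous tree either puts $x,x'$ in one terminal node or separates them along coordinate 1. Hence $\phi=g_{x'}-g_x$ is a nonnegative mixture of differences $f_{y'}-f_y$ with $y_1<y_1'$, while $g_x$ is a mixture of densities $f_y$. The inequality $\phi(t)g(t')\le\phi(t')g(t)$ for $t<t'$ is preserved by mixing in either argument. Thus $g_{x'}/g_x$ is nondecreasing, which gives the claimed ordering.

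Put $d=F_x-F_{x'}\ge0$ and $I(t)=(l,r]$. The ordering yields
$$H_x(t)-H_{x'}(t)\ge E_x\big[\{1-G_x(t\mid I(t))\}d(l)+G_x(t\mid I(t))d(r)\big]\ge0.\tag{5}$$
Both $G_x(\cdot\mid I)$ and $1-G_x(\cdot\mid I)$ have integral at least $|I|/(2L^2)$ over $I$.

The function $d$ is $Lh$-Lipschitz and has integral at least $h/L$. So $d\ge h/(2L)$ on a closed interval $J$ of length $1/(2L^2)$. With probability at least $1/(2L^3)$, $J$ contains a monitoring time, and then every cell meeting $J$ has an endpoint in $J$.

Integrating (5) gives $\int(H_x-H_{x'})\,dt\ge ch$. Therefore $\Delta_j(A)\ge cw_j(A)$, proving (i).

Part (ii) is trivial when $s=1$. Under the node-marginal rule, the first inequality in (5) is an equality, so $\Delta_j(A)\le Lw_j(A)/2$. Part (ii) then follows from (i) and $\nu=o(n^{-\gamma})$.

*Assumption 4(b).* We prove (ii) with constant $1/(2L^5)$ by induction on the recursion.

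Suppose a previous tree separates $x$ and $x'$ at a node $A'$. The midpoint of side $j$ of $A'$ is then interior to side $j$ of $A$. Both sides are dyadic intervals, so $w_j(A')\le w_j(A)$. By induction,
$$w(A')\le\max\{2L^5w_j(A'),\,n^{-\gamma}\}\le2L^5w(A).$$
It follows that $\|g_x-g_{x'}\|_\infty\le2L^6w(A)$. This also holds at the first recursion, where $g_x=g_{x'}$.

By (1) and (4),
$$|e_x(t)-e_{x'}(t)|\le10L^8w(A)\,E_x|I(t)|.$$
Since $\int E_x|I(t)|\,dt=E_x\sum_I|I|^2$, the second term of (2) has absolute value at most $w(A)/(16L^4)$. By Assumption 1, the first term lies between $w_j(A)/(2L^4)$ and $Lw_j(A)/2$.

The longest prognostic side thus has statistic at least $7w(A)/(16L^4)$, proving (i). A selected $j\in\mathcal P$ must satisfy
$$\frac{Lw_j(A)}2\ge\frac{6w(A)}{16L^4}-2\nu\ge\frac{w(A)}{4L^4},$$
which closes the induction.

*Part (iii).* Apply (ii) to the ancestors of $A$. Every prognostic side of $A$ has length at least $cn^{-\gamma}$. The product of the other sides is therefore at most $Cn^{-(1-\beta-s\gamma)}$, and $1-\beta-s\gamma>0$. Each cut multiplies a side by at least $\alpha$, so at least $c\log n$ non-prognostic cuts were made. ∎

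*Proof of Theorem 1.* Define
$$V_k=\frac1B\sum_b\int w(A_{k,b}(x))^2\,dx,\qquad V_0=1 .$$
At recursion $k$, (1), (4) and Jensen's inequality give $\int\|e_x\|_2^2\,dx\le4L^4V_{k-1}$. Here $\|\cdot\|_2$ is the norm of $L^2[0,1]$.

Fix a tree of this recursion, and let $\xi_A$ be the fraction at which node $A$ is cut. The node averages of $e_X$ form a martingale along the path of a uniform point $X$. Orthogonality of its increments, as in the usual impurity decomposition of a regression tree, gives
$$\sum_{A\text{ not terminal}}|A|\,\xi_A(1-\xi_A)\,\|e_{A_-}-e_{A_+}\|_2^2\le4L^4V_{k-1}.\tag{6}$$

Consider a terminal node $A^*$ with $w(A^*)\ge n^{-\gamma}$, and an ancestor $A$ cut along $j\notin\mathcal P$. Because this cut was selected, Lemmas 1 and 2(i) give $|\Delta_j(A)|\ge cw(A^*)$. The first term of (2) vanishes, so $\|e_{A_-}-e_{A_+}\|_2\ge cw(A^*)$.

By Lemma 2(iii), there are at least $c\log n$ such ancestors. Writing each $|A|$ in (6) as the total volume of its terminal descendants, we obtain
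$$c\log n\sum_{A^*:\,w(A^*)\ge n^{-\gamma}}|A^*|\,w(A^*)^2\le4L^4V_{k-1}.$$
Averaging over trees gives
$$V_k\le\frac C{\log n}V_{k-1}+n^{-2\gamma}.$$
Hence $V_K\le(C/\log n)^K+2n^{-2\gamma}$. The theorem follows from $\mathcal E_K\le2\nu^2+2L^2V_K$. ∎

*Proof of Theorem 4.* Let $j\notin\mathcal P$. In either daughter, $T$ has distribution $F_A$ and is independent of $U$. Therefore
$$H_{A_\pm}=E\sum_IF_A(I)F_A(\cdot\mid I)=F_A,$$
and $\Delta_j(A)=0$.

By Lemmas 1 and 2(i), a node with $w(A)\ge n^{-\gamma}$ is never cut outside $\mathcal P$. By Lemma 2(iii), every terminal node then has $w(A)<n^{-\gamma}$. The error is at most $\nu+Ln^{-\gamma}$. ∎

### S3 The splitting statistic in model (3)

Let $\mu_b(x)$ be the midpoint of the first side of $A_{k-1,b}(x)$, and let $\mu=B^{-1}\sum_b\mu_b$. Put $\kappa=\kappa_1-\kappa_0$. For a function $Y$, let $\nabla_jY=Y_{A_+}-Y_{A_-}$ for the candidate cut along $j$.

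**Lemma 3.** *For sufficiently small $a$, at every node $\Delta_j(A)=\lambda_A\nabla_jY$, where $\lambda_A\ge a/7$ does not depend on $j$ and*
$$Y(x)=x_1+\{\mu(x)-x_1\}\big[\{1-\pi(z)\}\kappa_{A,0}(\mu(x))+\pi(z)\kappa_{A,1}(\mu(x))\big].\tag{7}$$
*The functions $\kappa_{A,0}$, $\kappa_{A,1}$ and $\kappa_{A,1}-\kappa_{A,0}$ are within one percent of $\kappa_0$, $\kappa_1$ and $\kappa$, respectively. The right side of (7) is 2-Lipschitz in the value of $\mu$.*

*Proof.* Let $\varphi(t)=2t-1$, with mean $\bar\varphi_I$ on $I$. Then $g_x=1+a\mu(x)\varphi$. On a cell $I$,
$$\frac{F_x(I)}{G_x(I)}g_x-f_x=a(\mu-x_1)\frac{\varphi-\bar\varphi_I}{1+a\mu\bar\varphi_I}.$$
In particular, $H_A'=1+O(a)$ uniformly.

Integration by parts in (2) gives $\Delta_j(A)=\int H_A\,d(H_{A_+}-H_{A_-})$. This proves (7) with
$$\lambda_A=a\int_0^1H_A\varphi\,dt,\qquad\kappa_{A,i}(\mu)=\frac a{\lambda_A}E_{\Gamma_i}\sum_I\frac{\int_IH_A(\varphi-\bar\varphi_I)\,dt}{1+a\mu\bar\varphi_I}.$$
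For $I=(l,r]$,
$$\int_IH_A(\varphi-\bar\varphi_I)\,dt=\int_IH_A'(t)(t-l)(r-t)\,dt=\{1+O(a)\}\frac{|I|^3}6 .$$
Thus $\lambda_A=\{1+O(a)\}a/6$ and $\kappa_{A,i}=\{1+O(a)\}\kappa_i$, and the derivative of $\kappa_{A,i}$ is $O(a)$. Since $\kappa_i\le1$, the claims follow for small $a$. ∎

### S4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Take $q=\lceil C_0D^2\rceil$, with $C_0$ chosen below, and write $u(x)=q^{-1/2}\sum_j(z_j-\frac12)$.

Suppose that no tree of recursion $k-1$ cuts $x_1$ below $\varepsilon=\varepsilon_{k-1}$. This is true for $k=1$ with $\varepsilon_0=1$. Then $\mu\ge\varepsilon/2$ everywhere, and $\mu$ does not depend on $x_1$ for $x_1<\varepsilon$.

Consider a non-terminal node $A$ of recursion $k$ whose first side is $[0,w]$, with $w\le\varepsilon/4$. By (7),
$$|\nabla_1Y|\le w/2.\tag{8}$$
We show that some monitoring coordinate has a larger statistic when $w$ is small.

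Let $\mathcal N$ be the set of monitoring coordinates not cut on the path to $A$, so that $|\mathcal N|\ge q-D\ge q/2$. Draw $x$ uniformly from $A$. For $j\in\mathcal N$, obtain $x^\pm\in A_\pm$ by redrawing coordinate $j$ uniformly on the corresponding part of its side. Since $x_1\le\mu(x)/2$, Lemma 3 gives
$$Y(x^+)-Y(x^-)\ge\frac\kappa3\,\mu(x)\{\pi(z^+)-\pi(z^-)\}-2\sum_\pm|\mu(x^\pm)-\mu(x)|.\tag{9}$$

The first term on the right is nonnegative. When $|u(x)|\le2$, the conditional mean of $\pi(z^+)-\pi(z^-)$ given $x$ is at least $c/\sqrt q$.

Given its terminal node in a previous tree, $x$ is uniform on a box with at most $2D$ shortened sides. On this box, $|Eu|\le D/\sqrt q\le1$ and $\operatorname{var}u\le1/12$. Chebyshev's inequality gives
$$E\big[\mu_b1\{|u|\le2\}\big]\ge\tfrac{11}{12}E\mu_b.$$
The first term in (9) therefore has mean at least $cE\mu/\sqrt q$, with $c$ independent of $C_0$.

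For the second term we use a weighted form of the standard fact that the total influence of a decision tree is bounded by its depth (O'Donnell, 2014). Obtain $x'$ from $x$ by redrawing coordinate $j$ on all of $[0,1]$. Then $x'$ is also uniform on $A$. If $x$ and $x'$ reach different terminal nodes of a previous tree $b$, both of their paths cut coordinate $j$. Hence
$$E|\mu_b(x^\pm)-\mu_b(x)|\le\frac1\alpha E|\mu_b(x')-\mu_b(x)|\le\frac2\alpha E\big[\mu_b(x)1\{\text{the path of }x\text{ cuts }j\}\big].$$
The sum of the right side over $j$ is at most $2D\,E\mu_b/\alpha$.

Taking expectations in (9) and summing gives, for large enough $C_0$,
$$\sum_{j\in\mathcal N}\nabla_jY\ge(c\sqrt q-8D/\alpha)E\mu\ge c_1\sqrt q\,\varepsilon,$$
where we may take $c_1\le1/4$. Some $j\in\mathcal N$ thus has $\nabla_jY\ge c_1\varepsilon/\sqrt q$.

Choose the constant in $\varepsilon_k$ so that $\varepsilon_k\le\alpha c_1\varepsilon_{k-1}/\sqrt q$. If $w\le c_1\varepsilon/\sqrt q$, then (8) gives
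$$\Delta_j(A)-|\Delta_1(A)|\ge c\varepsilon_k\ge cn^{-\gamma}>2\nu,$$
so $A$ is not cut along $x_1$. Any cut of a first side of the form $[0,w]$ therefore lies above $\varepsilon_k$. Every other cut of $x_1$ lies to the right of an earlier one. This completes the induction.

All $K$ forests, smoothed or not, are now constant in $x_1$ on $[0,\varepsilon_K)$. The truth is $F_x(1/2)=1/2-ax_1/4$. Its best constant approximation on this interval has supremum error $a\varepsilon_K/8$ and integrated squared error $a^2\varepsilon_K^3/192$. ∎

*Proof of Corollary 1.* For the upper bound, apply Theorem 1 with an exponent in $(\gamma,\gamma_0)$.

For the lower bound, suppose $K\le(2\gamma/3-\delta)\log n/\log\log n$ with $\delta>0$. Then $\varepsilon_K\ge n^{-2\gamma/3+\delta-o(1)}$, and Theorem 2 gives $\mathcal E_K>n^{-2\gamma}$ for large $n$. ∎

### S5 Proof of Theorem 3

Take $\alpha=1/2$, so that all terminal nodes have depth $D$. For $\rho=2^{-\ell}\le1/16$ with $\ell$ an integer, let
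$$\pi^\circ(z)=\frac12+\frac{3\rho}\kappa\sum_j(z_j-\tfrac12),$$
and let $\pi$ be $\pi^\circ$ truncated to $[0,1]$. Put $\eta=E|\pi-\pi^\circ|$.

For (i), take $q=D$ and the largest such $\rho$ with $\kappa^2/(18\rho^2D)\ge(K+3)\log D$. Then $\rho\asymp(D\log D)^{-1/2}$. By Hoeffding's inequality, truncation occurs with probability at most $2D^{-K-3}$, so $\eta\le2D^{-K-2}$.

For (ii), take a constant $\rho\le\kappa/(3q)$, so that $\eta=0$.

*The induction.* We construct families $\mathcal J_k$ of disjoint dyadic intervals, each of length $2^{-\ell_k}$, with total length $16^{-k}$. For each $J\in\mathcal J_k$ and every tree of recursion $k$, they will satisfy:

- $J\times[0,1]^q$ is a node;
- the set of $z$ for which the tree cuts the segment $J\times\{z\}$ has measure at most $\eta_k$.

We will have $\eta+\eta_k\le D^k\eta$. For $k\le K$, this is $o(\rho)$ in (i) and zero in (ii). Start with $\mathcal J_0=\{[0,1]\}$ and $\ell_0=\eta_0=0$.

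Fix $J\in\mathcal J_{k-1}$, of length $v$, and let $J^*$ be its leftmost sixteenth.

*Reaching $J^*$.* Consider a node $J'\times[0,1]^q$ with $J'\supsetneq J^*$, so that its first side has length $w\ge v/8$. Either it is a node of every previous tree, or it lies inside $J\times[0,1]^q$. In both cases $|\mu-x_1|\le4w$ on it.

Since $\kappa_1\le1/100$, (7) gives $|Y-x_1|\le w/20$. Hence $\nabla_1Y\ge0.4w$, while $|\nabla_jY|\le0.1w$ for $j>1$. The node is cut along $x_1$, and every tree reaches $J^*\times[0,1]^q$.

*Statistics below $J^*$.* Let $\chi(z)$ be $|\pi-\pi^\circ|(z)$ plus the fraction of previous trees that cut $J\times\{z\}$. Then $E\chi\le\eta+\eta_{k-1}$. For $x_1\in J$, the value $\mu(x)$ is within $v\chi(z)$ of the midpoint of $J$. For $x_1\in J^*$, that midpoint exceeds $x_1$ by an amount in $[7v/16,v/2]$.

In (7), replace $\mu$ by the midpoint of $J$. For $j>1$, also replace $\pi$ by $\pi^\circ$. At a node $A\subset J^*\times[0,1]^q$, this shows that, up to errors of at most $Cv\chi_A$,
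$$\nabla_1Y\in[0.98,\,1]\,\frac{w_1(A)}2,\qquad\nabla_jY\in[1.29,\,1.52]\,\frac{\rho v\,w_j(A)}2\quad(j>1).\tag{10}$$
The numbers $w_1(A)$ and $\rho v\,w_j(A)$ are powers of two. The comparisons below are therefore decided by a constant factor. All first sides in these comparisons have length at least $2^{-\ell_K}$, and the values of $\ell_K$ found below satisfy $\nu=o(2^{-\ell_K})$. Sampling error changes none of the decisions.

*Case (i).* At a node with no monitoring cuts, $\chi_A=E\chi=o(\rho)$. By (10), the tree keeps cutting $x_1$ until $w_1=\rho v$. Let $\mathcal J_k$ consist of the resulting subintervals of the sets $J^*$. Then $\ell_k=k\ell=o(D)$.

Below such a node, an uncut monitoring coordinate is always available because $q=D$. By (10), the tree can next cut $x_1$ only at a node with $\chi_A>c_2\rho$, for a small constant $c_2$. The first such nodes along the paths are disjoint in $z$. Their total $z$-measure is at most $E\chi/(c_2\rho)$. We may thus take
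$$\eta_k=\frac{\eta+\eta_{k-1}}{c_2\rho}.$$
Since $1/\rho=o(D)$, this gives $\eta+\eta_k\le D^k\eta$.

*Case (ii).* Here $\chi=0$. By (10), the tree cuts $x_1$ when $w_1\ge2\rho v\max_{j>1}w_j$. Otherwise it cuts a longest monitoring side.

Each path therefore first cuts $x_1$ down to length $\rho v$. It then repeats a cycle of $p$ cuts: each monitoring coordinate once, followed by $x_1$. All terminal nodes below $J^*$ have first side of length $2^{-\ell_k}$, where
$$\ell_k=\ell_{k-1}+\ell+\Big\lfloor\frac{D-\ell_{k-1}-\ell}p\Big\rfloor .$$
Let $\mathcal J_k$ consist of these sides. No tree cuts a segment $J\times\{z\}$ with $J\in\mathcal J_k$, so $\eta_k=0$.

In this case monitoring cuts are interleaved with the cuts of $x_1$, so the first inductive property holds in a weaker form: $J\times[0,1]^q$ is a union of terminal nodes. The same is true of $J'\times[0,1]^q$ for every dyadic $J'\supset J$. This is all that the induction uses. It ensures that $\mu(x)\in J'$, and hence $|\mu-x_1|\le|J'|$, for $x_1\in J'\supset J$. It also ensures that $\mu$ equals the midpoint of $J$ for $x_1\in J$.

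Solving the recurrence gives
$$\ell_K=D\{1-(1-1/p)^K\}+O(1).$$
In particular, $D-\ell_{k-1}\ge\ell$ for large $n$, as the construction requires.

*The error.* Now let $\mu$ be the average midpoint for recursion $K$. On $J\times[0,1]^q$ with $J\in\mathcal J_K$, the mean of $|\mu-x_1|$ is at least $(1/4-\eta_K)2^{-\ell_K}$. By Lemma 1,
$$|\hat F_x^{(K)}(1/2)-F_x(1/2)|\ge\frac a4|\mu(x)-x_1|-\nu .$$
Jensen's inequality gives $\mathcal E_K\ge c\,16^{-K}2^{-2\ell_K}$. This is of order $(\log n\log\log n)^{-K}$ in (i) and $n^{-2\gamma_K}$ in (ii). ∎
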